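# The Exact Accuracy Condition for a Modified Polak–Ribière–Polyak Conjugate Gradient Algorithm for Nonsmooth Convex Programs in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Polak–Ribière–Polyak (PRP) algorithm of Yuan, Wei and Li minimizes a nonsmooth convex function $f$ through its Moreau–Yosida regularization $F$, which is evaluated at iteration $k$ with error at most $\varepsilon_k$. We determine how small these errors have to be. Let $\varepsilon_k$ be nonincreasing, let the averaging parameter of the nonmonotone line search satisfy $\rho<1$, and put $S_k=\sum_{i=1}^k 1/(i^2\varepsilon_i)$. We prove that $F(x_k)\to\inf f$ along every infinite run, for every proper lower semicontinuous convex function on a Hilbert space, if and only if $S_k\to\infty$. Neither boundedness nor the existence of a minimizer is assumed. Necessity is proved in $\ell^2$; over the spaces $\mathbb R^n$, the condition is sharp up to an arbitrarily small power of $\log k$. If a minimizer exists and $k^{1+\nu}\varepsilon_k$ is nondecreasing for a sufficiently small $\nu>0$, the worst-case error in Hilbert space has the exact order $1/S_k$. In $\mathbb R^n$, when $S_k\to\infty$, every $\nu<1$ is allowed and the error is $o(1/S_k)$. We also show that the original convergence theorem is false at the value $\rho=1$, which it admits.

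**Key Words.** Nonsmooth convex optimization; Conjugate gradient method; Inexact proximal point; Nonmonotone line search; Global convergence; Convergence rate.

**MSC 2020 subject classifications.** 90C25, 90C52, 65K05.

## 1. Introduction

We study the problem
$$(P)\qquad \min_{x\in H} f(x),$$
where $H$ is a real Hilbert space, for instance $\mathbb R^n$, and $f:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. We write $f^*=\inf f\ge-\infty$ and denote the possibly empty solution set by $X^*$.

Conjugate gradient (CG) methods can be applied to (P) through the Moreau–Yosida regularization $F$ of $f$. Each evaluation of $F$ is itself a minimization problem, solved only up to a tolerance $\varepsilon_k$. It is therefore important to know how large the tolerances may be.

Yuan, Wei and Li [13] combined a three-term PRP direction [15] with the nonmonotone line search of Zhang and Hager [14]. Their main result [13, Theorem 4.1] concerns finite convex functions on $\mathbb R^n$. It states that $\nabla F(x_k)\to0$ and that all accumulation points are optimal. It assumes that $F$ is bounded below, that $\nabla F$ is bounded along the path of the iterates, that $\varepsilon_k\to0$, and that
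$$\varepsilon_k=o(\alpha_k^2\|d_k\|^2),\tag{1.1}$$
where $\alpha_k$ is the step size and $d_k$ the search direction. Condition (1.1) involves a step that is computed only after $\varepsilon_k$ has been chosen. Moreover, the conclusion does not say that $F(x_k)\to f^*$, since there may be no accumulation point.

Other CG methods built on $F$ appear in [1, 10, 12, 16]. The recent analysis of Jauny and Kumar [6] assumes a bounded level set and $\varepsilon_k=o(\|d_k\|^2)$, and it gives a rate under strong convexity.

More is known for proximal methods without a CG correction. Rockafellar's classical summability condition [9] reads $\sum\sqrt{\varepsilon_k}<\infty$ in our notation. Adaptive tolerances are studied in [7], and nonsummable errors under a regularity assumption on the problem in [8]. The closest quantitative result we know is due to Schmidt, Le Roux and Bach [11, Proposition 1]. Assuming $X^*\ne\emptyset$, they bound the error of the averaged proximal gradient iterate by $O\big(k^{-1}(1+\sum_{i\le k}\sqrt{\varepsilon_i})^2\big)$. For nonincreasing tolerances, this bound tends to zero exactly when $\varepsilon_k=o(1/k)$.

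We show that, for nonincreasing tolerances, the algorithm of [13] is governed by the sums
$$S_k=\sum_{i=1}^k\frac1{i^2\varepsilon_i}.\tag{1.2}$$
Let $\rho$ be the averaging parameter of the line search. For $\rho<1$ and arbitrary values of the other parameters, infinite runs have the following properties.

(i) If $S_k\to\infty$, then $F(x_k)\to f^*$, with no further assumption on $f$ (Theorem 4.1). This permits $\varepsilon_k\asymp(\log k)/k$.

(ii) If $S_k$ is bounded, this conclusion fails for a smooth convex function on $\ell^2$ that attains its minimum. If $\sum_k(\log k)^\beta/(k^2\varepsilon_k)<\infty$ for some $\beta>0$, it fails in some $\mathbb R^n$ (Theorem 6.1).

(iii) If $X^*\neq\emptyset$ and $k^{1+\nu}\varepsilon_k$ is nondecreasing for a small enough $\nu>0$, the error is $O(1/S_k)$ with a dimension-free constant, and this order is attained in $\ell^2$. In $\mathbb R^n$, when $S_k\to\infty$, any $\nu<1$ is allowed and the error is $o(1/S_k)$ (Theorems 4.2 and 6.1).

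For $\rho<1$, the hypotheses of [13] imply $S_k\to\infty$, so (i) has weaker hypotheses and a stronger conclusion. For the remaining value $\rho=1$, we give a counterexample to [13, Theorem 4.1] in $\mathbb R^4$ and prove convergence for bounded runs with $\varepsilon_k\to0$.

Section 2 collects the facts from convex analysis that we need. Section 3 states the algorithm, together with an optional null step that makes every iteration finite. Section 4 proves convergence and rates, and Section 5 extends them to other directions. Section 6 contains the worst-case examples, and Section 7 concludes. For nonnegative quantities, $a\lesssim b$ means $a\le Cb$ with a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We write $t_+=\max\{t,0\}$.

## 2. Elements of convex analysis

Fix $\lambda>0$ and let
$$\theta(z,x)=f(z)+\frac1{2\lambda}\|z-x\|^2,\qquad F(x)=\min_{z\in H}\theta(z,x).$$
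The function $F$ is finite, convex and differentiable, with infimum $f^*$ and set of minimizers $X^*$. Its gradient is $g(x)=(x-p(x))/\lambda$, where $p(x)$ minimizes $\theta(\cdot,x)$, and $g$ is Lipschitz continuous with constant $1/\lambda$; see [2].

We call $p$ an *$\varepsilon$-proximal point* of $x$ if $\theta(p,x)\le F(x)+\varepsilon$. Part (a) of the next proposition is from [4], and part (b) is a standard duality gap estimate.

**Proposition 2.1.** *Let $x,p\in H$ and $\hat g=(x-p)/\lambda$.*

*(a) If $p$ is an $\varepsilon$-proximal point of $x$, then $\|\hat g-g(x)\|\le\sqrt{2\varepsilon/\lambda}$.*

*(b) If $v\in\partial f(p)$, then $\theta(p,x)-F(x)\le\frac\lambda2\|v-\hat g\|^2$.*

*Proof.* Strong convexity gives $\theta(p,x)\ge F(x)+\|p-p(x)\|^2/(2\lambda)$, which proves (a). Inserting $f(z)\ge f(p)+\langle v,z-p\rangle$ in the definition of $F$ gives $F(x)\ge f(p)+\lambda\langle v,\hat g\rangle-\frac\lambda2\|v\|^2$, which proves (b). $\square$

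**Lemma 2.1.** *Let $H=\mathbb R^n$, $X^*\ne\emptyset$, $x_0\in H$ and $J\in\mathbb R$. For every $\eta>0$ there is $R\ge0$ such that*
$$\operatorname{dist}(x,X^*)\le R+\eta\|x-x_0\|\quad\text{whenever }F(x)\le J.$$

*Proof.* Otherwise there are points $x^i$ with $F(x^i)\le J$ and $\operatorname{dist}(x^i,X^*)>i+\eta\|x^i-x_0\|$. Fix $x^*\in X^*$. Then $r_i=\|x^i-x^*\|\to\infty$, and along a subsequence $u^i=(x^i-x^*)/r_i$ converges to some $u$. For $0\le t\le r_i$, convexity gives $F(x^*+tu^i)\le f^*+t(J-f^*)/r_i$. Hence $x^*+tu\in X^*$ for all $t\ge0$. It follows that $\operatorname{dist}(x^i,X^*)\le r_i\|u^i-u\|=o(r_i)$, a contradiction. $\square$

## 3. The Modified PRP Method with Prescribed Tolerances

At the iterate $x_k$ the method holds an $\varepsilon_k$-proximal point $p_k$. We write
$$\hat F_k=\theta(p_k,x_k),\quad \hat g_k=\frac{x_k-p_k}{\lambda},\quad s_k=x_{k+1}-x_k,\quad y_k=\hat g_{k+1}-\hat g_k,$$
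and
$$y_k^*=y_k+\gamma_k^*s_k,\qquad \gamma_k^*=\frac{\langle\hat g_{k+1}+\hat g_k,s_k\rangle+2(\hat F_k-\hat F_{k+1})}{\|s_k\|^2}.$$
The direction of [13, (3.8)] is $d_k=-\hat g_k+e_k$, where $e_0=e_1=0$ and
$$e_{k+1}=\frac{\langle\hat g_{k+1},y_k^*\rangle d_k-\langle\hat g_{k+1},d_k\rangle y_k^*}{\max\{2c\|d_k\|\|y_k^*\|,\ \|\hat g_k\|^2\}},\qquad k\ge1.\tag{3.1}$$
If $s_k=0$, we set $e_{k+1}=0$. The stopping test is omitted, because we study infinite sequences.

**Algorithm 1** ([13]).

Step 0. Choose $x_0\in H$, constants $\lambda,s,c>0$, $\sigma\in(0,1)$, $\rho\in[0,1]$, and an $\varepsilon_0$-proximal point $p_0$ of $x_0$. Set $E_0=1$, $J_0=\hat F_0$, $d_0=-\hat g_0$ and $k=0$.

Step 1. For $\alpha=s,s/2,s/4,\dots$, compute an $\varepsilon_{k+1}$-proximal point $p$ of $x_k+\alpha d_k$, until
$$\theta(p,x_k+\alpha d_k)\le J_k+\sigma\alpha\langle\hat g_k,d_k\rangle.\tag{3.2}$$
Set $\alpha_k=\alpha$, $x_{k+1}=x_k+\alpha_kd_k$ and $p_{k+1}=p$.

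Step 2. Set $E_{k+1}=\rho E_k+1$ and $J_{k+1}=(\rho E_kJ_k+\hat F_{k+1})/E_{k+1}$.

Step 3. Compute $d_{k+1}$, increase $k$ by one, and return to Step 1.

Put $\kappa=1+1/c$, and let $\bar\alpha$ be the largest trial step $s2^{-i}$, $i\ge0$, that does not exceed $\lambda(1-\sigma)/\kappa^2$.

**Remark i.** Evaluation errors can make all trial steps fail. We therefore allow, but do not require, a *null step* once $\bar\alpha$ has been rejected. A null step sets $\alpha_k=0$ and $x_{k+1}=x_k$, and computes an $\varepsilon_{k+1}$-proximal point $p$ of $x_k$. It takes for $p_{k+1}$ whichever of $p$ and $p_k$ has the smaller value of $\theta(\cdot,x_k)$. If this option is always used, every iteration ends after a bounded number of evaluations.

A *run* is any infinite sequence generated by Algorithm 1, with or without null steps, for any admissible choice of the approximate proximal points. Our upper bounds hold for all runs. Our examples use no null steps, so they are runs of the original method.

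**Lemma 3.1.** *For arbitrary vectors $\hat g_k$ and numbers $\hat F_k$, with $s_k=\alpha_kd_k$, the directions satisfy*
$$\langle\hat g_k,d_k\rangle=-\|\hat g_k\|^2,\qquad\|d_k\|\le\kappa\|\hat g_k\|,\tag{3.3}$$
$$\|e_{k+1}\|\le3\kappa\|y_k\|.\tag{3.4}$$

*Proof.* Relations (3.3) are [13, Lemma 3.1]. They hold because $e_k\perp\hat g_k$ and $\|e_k\|\le\|\hat g_k\|/c$.

For (3.4), we may assume $k\ge1$ and $s_k\neq0$, so that $\hat g_k\ne0$. The numerator in (3.1) does not change when a multiple of $d_k$ is added to $y_k^*$. We may therefore replace $y_k^*$ by $y_k$ in it. This gives
$$\|e_{k+1}\|\le\|\hat g_{k+1}\|\min\Big\{\frac1c,\frac{2\kappa\|y_k\|}{\|\hat g_k\|}\Big\}\le\Big(2\kappa+\frac1c\Big)\|y_k\|,$$
where we used $\|\hat g_{k+1}\|\le\|\hat g_k\|+\|y_k\|$. $\square$

## 4. Convergence Analysis

The following assumption, which is already part of the algorithm in [13], is in force for the rest of the paper.

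**Assumption A.** The tolerances $\varepsilon_k$ are positive and nonincreasing.

In this section we fix a run and put $\delta_k=J_k-\hat F_{k+1}$. The letter $C$ denotes positive constants that depend only on the parameters $\lambda,s,c,\sigma,\rho$.

**Lemma 4.1.** *For all $k$,*
$$\max\{F(x_k),f(p_k)\}\le\hat F_k\le J_k,\qquad E_{k+1}(J_k-J_{k+1})=\delta_k\ge\sigma\alpha_k\|\hat g_k\|^2.\tag{4.1}$$

*Proof.* The first inequality and the identity follow from the definitions. Suppose that $\hat F_k\le J_k$, as is true for $k=0$. For an ordinary step, the bound on $\delta_k$ follows from (3.2) and (3.3). For a null step it follows from $\hat F_{k+1}\le\hat F_k$. Thus $\hat F_{k+1}\le J_k$. Since $J_{k+1}$ is a convex combination of these two numbers, $\hat F_{k+1}\le J_{k+1}$. $\square$

In particular, $J_k$ is nonincreasing. The next lemma replaces condition (1.1). It uses an alternative familiar from line searches with noise (see [3]): either the step is not small, or the gradient is at the noise level.

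**Lemma 4.2.** *For all $k$,*
$$\|s_k\|^2\le C\delta_k,\qquad\|g(x_k)\|^2+\|g(x_{k+1})\|^2\le C(\delta_k+\varepsilon_k).\tag{4.2}$$

*Proof.* By (3.3) and (4.1), $\|s_k\|^2\le s\kappa^2\alpha_k\|\hat g_k\|^2\le s\kappa^2\delta_k/\sigma$.

If $\alpha_k\ge\bar\alpha$, then $\|\hat g_k\|^2\le\delta_k/(\sigma\bar\alpha)$. Otherwise $\bar\alpha$ was tested and rejected. The Lipschitz continuity of $g$, Proposition 2.1(a) and the choice of $\bar\alpha$ then give
$$\begin{aligned}
J_k-\sigma\bar\alpha\|\hat g_k\|^2&<F(x_k+\bar\alpha d_k)+\varepsilon_k\\
&\le F(x_k)+\bar\alpha\langle g(x_k),d_k\rangle+\frac{\bar\alpha^2}{2\lambda}\|d_k\|^2+\varepsilon_k\\
&\le J_k-\bar\alpha\|\hat g_k\|^2+\bar\alpha\kappa\sqrt{2\varepsilon_k/\lambda}\,\|\hat g_k\|+\frac{\bar\alpha(1-\sigma)}2\|\hat g_k\|^2+\varepsilon_k.
\end{aligned}$$
This quadratic inequality implies $\|\hat g_k\|^2\le C\varepsilon_k$. In both cases, (4.2) follows from Proposition 2.1(a) and $\|g(x_{k+1})-g(x_k)\|\le\|s_k\|/\lambda$. $\square$

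We group the iterations in dyadic blocks. Put
$$m_j=2^j\varepsilon_{2^j},\qquad T_j=\sum_{i=0}^j\frac1{m_i}.$$
By Assumption A, the terms of (1.2) with $2^{j-1}<i\le2^j$ sum to at most $2/m_j$. Those with $2^j\le i<2^{j+1}$ sum to at least $1/(4m_j)$. Hence
$$S_{2^j}\le2T_j,\qquad T_j\le4S_{2^{j+1}}.\tag{4.3}$$

The next lemma is the main estimate. The gradient can be small at a high function value only far from the starting point, and the line search makes the run pay for that distance by a decrease of $J_k$.

**Lemma 4.3.** *Let $\rho<1$. Suppose that a real number $\bar f\le\inf_kJ_k$ and constants $R\ge0$, $\eta\in(0,1]$ satisfy*
$$F(x_k)-\bar f\le\|g(x_k)\|\,(R+\eta\|x_k-x_0\|)\quad\text{for all }k.\tag{4.4}$$
*Let $\zeta\in(0,1)$, and put*
$$\Omega=J_0-\bar f+\varepsilon_0,\quad K=\frac{(R+\sqrt\Omega)^2}{\eta^2},\quad M=\frac{\zeta(1-\zeta)^3}{4C_0\eta^2},\quad\chi=\min\{\zeta^2,M\},$$
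*where $C_0$ is a suitable constant depending only on the parameters. Then there are numbers $W_j$, $j\ge-1$, with $W_{-1}\ge1/(3K)$, such that for all $j\ge0$*
$$J_{2^{j+1}}-\bar f\le\frac1{W_j},\qquad W_j-W_{j-1}\ge\min\Big\{\chi W_{j-1},\frac M{m_j}\Big\}.\tag{4.5}$$

*Proof.* Let $D_j=J_{2^j}-\bar f\ge0$ and $b_j=D_j-D_{j+1}\ge0$. Since $E_k\le1/(1-\rho)$, we have $\delta_k\le C(J_k-J_{k+1})$. By (4.2) and the Cauchy–Schwarz inequality,
$$\|s_0\|\le C\sqrt\Omega,\qquad\sum_{2^i\le k<2^{i+1}}\|s_k\|\le C\,2^{i/2}\sqrt{b_i}.\tag{4.6}$$

Fix $j\ge0$ and let $\omega=2^{-j}(b_j+m_j)$, so that $\omega\le\Omega$. Some $k\in[2^j,2^{j+1})$ satisfies $J_k-J_{k+1}\le2^{-j}b_j$. For this $k$ we have $\delta_k+\varepsilon_k\le C\omega$, and thus $\|g(x_{k+1})\|\le C\sqrt\omega$. Using (4.4), (4.6) and $\omega\le\sqrt{\omega\Omega}$, we obtain
$$\begin{aligned}
D_{j+1}\le J_k-\bar f&\le\delta_k+\varepsilon_k+F(x_{k+1})-\bar f\\
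&\le C\sqrt\omega\,\Big(R+\sqrt\Omega+\eta\sum_{i=0}^j2^{i/2}\sqrt{b_i}\Big).
\end{aligned}\tag{4.7}$$

Let $q=1/(1+\zeta)\in(1/2,1)$. By the Cauchy–Schwarz inequality,
$$2^{-j}\Big(\sum_{i=0}^j2^{i/2}\sqrt{b_i}\Big)^2\le\sum_{l\ge0}(2q)^{-l}\sum_{i=0}^jq^{j-i}b_i=\frac2{1-\zeta}\sum_{i=0}^jq^{j-i}b_i.$$
For $j\ge-1$ define
$$U_j=Kq^j+\frac14\sum_{i=0}^jq^{j-i}b_i,\qquad P_j=D_{j+1}+U_j,\qquad W_j=\frac1{P_j}.$$
Squaring (4.7) gives, for a constant $C_0$ depending only on the parameters,
$$D_{j+1}^2\le\Gamma(b_j+m_j)U_j,\qquad\Gamma=\frac{C_0\eta^2}{1-\zeta}.\tag{4.8}$$
Since $U_j=qU_{j-1}+b_j/4$, we also have
$$P_{j-1}-P_j=\Big(1-\frac1{4q}\Big)b_j+\zeta U_j\ge\frac{b_j}2+\zeta U_j.\tag{4.9}$$

If $U_j\ge\zeta P_j$, the right side of (4.9) is at least $\zeta^2P_j$. Otherwise $D_{j+1}\ge(1-\zeta)P_j$, and we apply (4.8), noting that $M=\zeta(1-\zeta)^2/(4\Gamma)$. If $b_j\ge m_j$, then $U_j\le P_j$ gives $b_j/2\ge MP_j$. If $b_j<m_j$, we get $\zeta U_j\ge2MP_j^2/m_j$. In every case,
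$$P_{j-1}-P_j\ge\min\{\chi P_j,\ 2MP_j^2/m_j\}.$$

If $P_{j-1}\ge(1+\chi)P_j$, then $W_j-W_{j-1}\ge\chi W_{j-1}$. Otherwise $P_{j-1}\le2P_j$ and $P_{j-1}-P_j\ge2MP_j^2/m_j$, so that $W_j-W_{j-1}\ge M/m_j$. Finally, $D_{j+1}\le P_j$ and $P_{-1}\le\Omega+2K\le3K$. $\square$

We can now prove the main convergence result.

**Theorem 4.1. (Global Convergence)** *Consider any run of Algorithm 1.*

*(a) If $\rho<1$ and*
$$\sum_{k=1}^\infty\frac1{k^2\varepsilon_k}=\infty,\tag{4.10}$$
*then $F(x_k)\to f^*$ and $f(p_k)\to f^*$. This includes the cases $X^*=\emptyset$ and $f^*=-\infty$.*

*(b) If $\rho<1$, $\varepsilon_k\to0$ and $f^*>-\infty$, then $\|g(x_k)\|\to0$.*

*(c) If $\rho\in[0,1]$, $\varepsilon_k\to0$ and $\{x_k\}$ is bounded, then $F(x_k)\to f^*$, $f(p_k)\to f^*$ and $\|g(x_k)\|\to0$.*

*In each case, every weak accumulation point of $\{x_k\}$ solves (P).*

*Proof.* (a) By (4.1), it suffices to show that $J_\infty=\lim J_k$ equals $f^*$. If not, choose $z$ with $F(z)<J_\infty$. By convexity, (4.4) holds with $\bar f=F(z)$, $R=\|x_0-z\|$ and $\eta=1$. Lemma 4.3 with $\zeta=1/2$ gives
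$$W_j-W_{j-1}\ge\min\{\chi W_{-1},M/m_j\}.$$
By (4.3) and (4.10), $\sum1/m_j=\infty$, so the right sides have an infinite sum. Hence $W_j\to\infty$, and (4.5) yields $J_\infty\le F(z)$, a contradiction.

(b) The sequence $J_k$ has a finite limit, so $\delta_k\le(J_k-J_{k+1})/(1-\rho)\to0$. The claim follows from (4.2).

(c) The function $F$ is bounded below on bounded sets, so $J_\infty$ is finite. Since $E_{k+1}\le k+2$, (4.1) gives $\sum\delta_k/(k+2)<\infty$. Thus $\delta_k\to0$ along a subsequence. Along it, $F(x_{k+1})\to J_\infty$ and $g(x_{k+1})\to0$. The inequality
$$F(x)\le F(z)+\|g(x)\|\|x-z\|\tag{4.11}$$
now shows that $J_\infty\le F(z)$ for every $z$. Hence $J_\infty=f^*$. Moreover, $\frac\lambda2\|g(x_k)\|^2\le F(x_k)-f^*\to0$.

Finally, suppose that a subsequence converges weakly to $\bar x$. Along it $F(x_k)\to f^*$; in case (b) this follows from (4.11), because the subsequence is bounded. Since $F$ is weakly lower semicontinuous, $\bar x\in X^*$. $\square$

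**Remark ii.** Condition (4.10) implies $\varepsilon_k\to0$. For $\rho<1$, it is implied by the hypotheses of [13, Theorem 4.1]. Indeed, if $f^*>-\infty$, then $\sum\|s_k\|^2<\infty$ by (4.1) and (4.2). Condition (1.1) then gives $\sum\varepsilon_k<\infty$, and hence $k\varepsilon_k\to0$ by monotonicity.

To obtain rates, we need the tolerances not to drop abruptly. For $\nu\in(0,1)$, we use the condition
$$k^{1+\nu}\varepsilon_k\ \text{ is nondecreasing for }k\ge1.\tag{R$_\nu$}$$

**Theorem 4.2. (Rate of Convergence)** *Let $\rho<1$ and $X^*\ne\emptyset$, and consider any run.*

*(a) There are $\nu_0\in(0,1)$ and $C>0$, depending only on $\lambda,s,c,\sigma,\rho$, such that $(\mathrm R_{\nu_0})$ implies*
$$F(x_k)-f^*\le C\,\frac{\operatorname{dist}(x_0,X^*)^2+\varepsilon_0}{\varepsilon_1S_k}\qquad(k\ge2).$$

*(b) If $H=\mathbb R^n$, (4.10) holds, and $(\mathrm R_\nu)$ holds for some $\nu\in(0,1)$, then $F(x_k)-f^*=o(1/S_k)$.*

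*The same bounds hold for $f(p_k)-f^*$.*

*Proof.* By (4.1), it suffices to bound $J_k-f^*$. We apply Lemma 4.3 with $\bar f=f^*$.

Condition $(\mathrm R_\nu)$ gives $1/m_j\le2^\nu/m_{j-1}$. Together with (4.3), this shows that
$$S_k\le2T_{j+2}\le14T_j\qquad\text{for }2^{j+1}\le k<2^{j+2}.\tag{4.12}$$
It also gives $m_jT_{j-1}\ge\sum_{l=1}^j2^{-\nu l}$, and the last sum tends to $1/(2^\nu-1)$. Hence for each $\chi'>2^\nu-1$ there is $j_1\ge1$, depending only on $\nu$ and $\chi'$, such that
$$1/m_j\le\chi'T_{j-1}\qquad(j\ge j_1).\tag{4.13}$$
If $\chi'\le\chi$, $0<a\le M$ and $j\ge j_1$, then (4.5) and (4.13) show that
$$W_{j-1}\ge aT_{j-1}\quad\Longrightarrow\quad W_j\ge aT_{j-1}+\frac a{m_j}=aT_j.\tag{4.14}$$

(a) Take $R=\operatorname{dist}(x_0,X^*)$, $\eta=1$ and $\zeta=1/2$. Then $M$ and $\chi$ depend only on the parameters. Choose $\nu_0>0$ with $2^{\nu_0}-1<\chi$, and let $\chi'=\chi$. Since $W_j$ is increasing, (4.14) gives $W_j\ge aT_j$ for all $j\ge0$, where
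$$a=\min\{M,\ W_{-1}/T_{j_1-1}\}.$$
We have $T_{j_1-1}\le2^{j_1}/\varepsilon_1$. Also $\Omega\le R^2/(2\lambda)+2\varepsilon_0$, so $1/W_{-1}\le C(R^2+\varepsilon_0)$. Thus $1/a\le C(R^2+\varepsilon_0)/\varepsilon_1$, and the claim follows from (4.5) and (4.12).

(b) Fix $\zeta\in(0,1)$ and $\chi'$ with $2^\nu-1<\chi'<\zeta^2$. By Lemma 2.1 and (4.11), condition (4.4) holds for every $\eta\in(0,1]$ with some $R$. Take $\eta$ so small that $M\ge1$. Then $\chi=\zeta^2$. Put $a=M\chi'/\chi<M$ and $w_j=W_j/T_j$.

We claim that $w_j\ge a$ for all large $j$. If not, (4.14) shows that $w_j<a$ for all $j\ge j_1$ and that these $w_j$ are nondecreasing. Let $w_\infty\in(0,a]$ be their limit. For $j>j_1$, (4.5) and (4.13) give
$$\frac{W_j-W_{j-1}}{T_j-T_{j-1}}\ge\min\Big\{\frac\chi{\chi'}w_{j-1},M\Big\}=\frac\chi{\chi'}w_{j-1}.$$
Since $T_j\to\infty$, the Stolz–Cesàro theorem gives $w_\infty\ge(\chi/\chi')w_\infty$. This is impossible, and the claim is proved.

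By (4.5) and (4.12), $\limsup_kS_k(J_k-f^*)\le14/a$. Letting $\eta\to0$ makes $a\to\infty$, which completes the proof. $\square$

**Remark iii.** A run for given tolerances is also a run for any larger ones, so $(\mathrm R_\nu)$ need only hold for a majorant. For $\rho<1$, $H=\mathbb R^n$ and $X^*\neq\emptyset$, Theorem 4.2(b) gives the following rates. The last row covers the choice $\varepsilon_k=(k+2)^{-2}$ used in the experiments of [13].

| $\varepsilon_k$ | $F(x_k)-f^*$ |
|---|---|
| $O(k^{-1}\log k)$ | $o(1/\log\log k)$ |
| $O(k^{-1})$ | $o(1/\log k)$ |
| $O(k^{-a})$, $1<a<2$ | $o(k^{1-a})$ |
| $O(k^{-2})$ | $o(k^{-\nu})$ for every $\nu<1$ |

For comparison, the bound of [11] for the proximal gradient method does not tend to zero in the first two rows. It is $O(k^{1-a})$ in the third. In the last it is $O(k^{-1}\log^2k)$, which is smaller than ours. That bound relies on the exact form of the proximal gradient step and does not cover the direction (3.1).

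## 5. Other Modified Conjugate Gradient Methods

Section 4 uses the direction only through (3.3), so its results extend to a larger class.

**Corollary 5.1.** *Replace the direction in Algorithm 1 by any rule satisfying*
$$\langle\hat g_k,d_k\rangle\le-c_1\|\hat g_k\|^2,\qquad\|d_k\|\le\kappa\|\hat g_k\|\tag{5.1}$$
*with constants $c_1,\kappa>0$. Define $\bar\alpha$ using the threshold $c_1\lambda(1-\sigma)/\kappa^2$. Then Theorems 4.1 and 4.2 remain valid, with constants that depend on $c_1,\kappa$ in place of $c$.*

*Proof.* In (4.1) we now have $\delta_k\ge\sigma c_1\alpha_k\|\hat g_k\|^2$. If $\bar\alpha$ is rejected, the calculation in Lemma 4.2 gives
$$\tfrac12\bar\alpha c_1(1-\sigma)\|\hat g_k\|^2<\bar\alpha\kappa\sqrt{2\varepsilon_k/\lambda}\,\|\hat g_k\|+\varepsilon_k.$$
Hence (4.2) holds, and the remaining proofs are unchanged. $\square$

This covers the modified Hestenes–Stiefel and Liu–Storey formulas of [13, Section 5], with the correction set to zero when its denominator vanishes. By [6, Lemma 3.1], it also covers the spectral direction of [6] when that direction is used with the line search (3.2).

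## 6. Worst-Case Examples

### Sharpness of the accuracy condition

We need an orthonormal sequence, or a substitute for one in finite dimensions. The substitute below adapts the polynomial argument used for neighborly polytopes [5].

**Lemma 6.1.** *For each $\beta\ge0$ there is a Hilbert space $H_\beta$, equal to $\ell^2$ if $\beta=0$ and finite-dimensional if $\beta>0$, containing vectors $u_j,v_j$ $(j\ge0)$ such that $\|u_j\|\lesssim1$, $\|v_j\|^2\lesssim(j+1)^\beta$ and*
$$\langle v_j,u_j\rangle=1,\qquad\langle v_j,u_i\rangle=0\ \text{ if }|i-j|=1,\qquad\langle v_j,u_i\rangle\le0\ \text{ if }|i-j|\ge2.$$

*Proof.* For $\beta=0$, let $u_j=v_j$ be the standard basis. For $\beta>0$, fix an integer $d\ge12/\beta$. List the points of the sets
$$2^{-l}\big(\{1\}\times\{1,\dots,2^l\}^d\big)\subset[0,1]^{d+1},\qquad l=0,1,2,\dots,$$
one set after another, as $\omega_0,\omega_1,\dots$. A point $\omega_j$ of the $l$th set is at distance at least $2^{-l-1}$ from every other listed point, and $j+1\ge2^{(l-1)d}$. This distance is therefore at least $r_j=\frac14(j+1)^{-1/d}$. Define
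$$Q_j(\omega)=\Big(1-\frac{\|\omega-\omega_j\|^2}{r_j^2}\Big)\prod_{i\ge0,\ |i-j|=1}\frac{\|\omega-\omega_i\|^2}{\|\omega_j-\omega_i\|^2}.$$
This polynomial has degree at most six, and its coefficients are $O(r_j^{-6})$. Let $v_j$ be its coefficient vector. Let $u_i$ be the vector of all monomials of degree at most six, evaluated at $\omega_i$. Then $\langle v_j,u_i\rangle=Q_j(\omega_i)$, and all the claims follow. $\square$

**Theorem 6.1. (Lower Bounds)** *Fix any parameters of Algorithm 1 and any $\beta\ge0$. Suppose that either*

*(a) $\sum_{k\ge2}(\log k)^\beta/(k^2\varepsilon_k)<\infty$, or*

*(b) $(\mathrm R_\nu)$ holds for some $\nu\in(0,1)$.*

*Then there are a convex function $f:H_\beta\to\mathbb R$ with Lipschitz gradient and $f(0)=f^*=0$, and a run with $\alpha_k=s$ for all $k$, such that*
$$\liminf_{k\to\infty}F(x_k)>0\ \text{ in case (a)},\qquad\liminf_{k\to\infty}S_k(\log k)^\beta F(x_k)>0\ \text{ in case (b)}.$$

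*Proof.* We build a curve along which $f$ decreases slowly and has a small gradient. We then find a run that stays close to this curve.

*Step 1: regularizing the tolerances.* Let $\tau_j=(j+1)^\beta/m_{j+1}$ and $\Theta_j=\sum_{i\le j}\tau_i$. In case (a), $\Theta_j$ is bounded, by the block comparison that gave (4.3). In case (b), $\tau_i\le(i-j+1)^\beta2^{\nu(i-j)}\tau_j$ for $i\ge j$. So in both cases there is $\Lambda_0\in(1,2)$ such that $\tau_i\lesssim\Lambda_0^{i-j}\Theta_j$ for $i\ge j$.

Fix $\Lambda\in(\Lambda_0,2)$ and define
$$\pi_j=\sum_{i\ge0}\tau_i\min\{(3/4)^{j-i},\Lambda^{j-i}\},\qquad\Pi_j=\sum_{i=0}^j\pi_i.$$
Termwise comparison and summation of geometric series give
$$\pi_j\ge\tau_j,\qquad\tfrac34\pi_j\le\pi_{j+1}\le\Lambda\pi_j,\qquad\Pi_j\lesssim\Theta_j+\sum_{i>j}\Lambda^{j-i}\tau_i\lesssim\Theta_j.\tag{6.1}$$

Call $[2^j,2^{j+1}]$ *block $j$*. Let $w:[1,\infty)\to(0,\infty)$ be affine on each block, with $w(2^j)=2^{-j}\pi_j$, and let $I(t)=1+\int_1^tw$. By (6.1), on block $j$ we have
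$$w\asymp2^{-j}\pi_j,\qquad|w'|\lesssim2^{-j}w,\qquad I\asymp\Pi_j,\qquad w/I\lesssim2^{-j}.\tag{6.2}$$

*Step 2: the function and the curve.* We use three constants: a large $A\ge1$, a large integer $j_0$, and a small $\xi>0$, chosen in this order. The implied constants in Steps 2–4 do not depend on them. Put
$$a_j=\frac{A\,\Pi_j}{2^j\pi_j},\qquad f(x)=\frac12\sum_{j\ge j_0}a_j\langle v_j,x\rangle_+^2.$$
By (6.1), $\Pi_j/\pi_j\le4(4/3)^j$, so $a_j\|v_j\|^2\lesssim A(j+1)^\beta(2/3)^j$. Given $A$, choose $j_0$ so that $\sum_{j\ge j_0}a_j\|v_j\|^2\le1$. Then $f$ is convex, $f(0)=f^*=0$, and both $\nabla f$ and $\sqrt{2f}$ are $1$-Lipschitz.

Let $h(t)=\xi I(t)^{-1/2}$. On block $j\ge j_0$, let $\varphi(t)=\frac\pi2(3r^2-2r^3)$ with $r=2^{-j}t-1$, and put
$$z(t)=h(t)\Big(\cos\varphi(t)\,\frac{u_j}{\sqrt{a_j}}+\sin\varphi(t)\,\frac{u_{j+1}}{\sqrt{a_{j+1}}}\Big).$$
Since $\varphi'$ vanishes at the ends of each block, $z$ has a locally Lipschitz derivative on $[2^{j_0},\infty)$. By Lemma 6.1, only the terms $j$ and $j+1$ contribute to $f(z(t))$ and $\nabla f(z(t))$ on block $j$. Hence
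$$f(z(t))=\tfrac12h(t)^2,\qquad\|\nabla f(z(t))\|^2\lesssim h^2a_j(j+1)^\beta\lesssim\xi^2A\,\varepsilon_{2^{j+1}},\tag{6.3}$$
where the last estimate uses $\pi_j\ge\tau_j$.

Define $V_j>0$ by $V_j^2=\xi^2\pi_j/(A2^j\Pi_j^2)$. By (6.1),
$$V_{j+1}\asymp V_j,\qquad V_{j+1}^2\le\tfrac\Lambda2V_j^2,\qquad V_j^2\le\frac{\xi^2}{2^j\pi_j}\le2\xi^2\varepsilon_{2^{j+1}}.\tag{6.4}$$
On block $j$, (6.2) gives $h/\sqrt{a_j}\asymp2^jV_j$, $|h'|\lesssim2^{-j}h$ and $|h''|\lesssim4^{-j}h$. Consequently, inside block $j$,
$$\|z\|\lesssim2^jV_j,\quad\|z'\|\lesssim V_j,\quad\|z''\|\lesssim2^{-j}V_j,\quad-\frac d{dt}f(z(t))=\frac{\xi^2w}{2I^2}\asymp AV_j^2.\tag{6.5}$$

*Step 3: the starting point.* Let $z_k=z(k+2^{j_0})$ and prescribe
$$\hat g_k=(z_k-z_{k+1})/s.$$
These vectors are nonzero because $f(z_k)$ is strictly decreasing. Below, $j$ denotes the index with $2^j\le k+2^{j_0}<2^{j+1}$. By (6.4) and (6.5), $\|\hat g_k\|\lesssim V_j$ and $\|y_k\|\lesssim2^{-j}V_j$. In particular, $\sum\|y_k\|<\infty$.

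Given any $x_0$, define recursively $p_k=x_k-\lambda\hat g_k$, $\hat F_k=\theta(p_k,x_k)$, the direction $d_k$ of Section 3, and $x_{k+1}=x_k+sd_k$. By (3.3), no $d_k$ vanishes, so every $e_k$ depends continuously on $x_0$. By (3.1) and (3.4), $e_{k+1}$ lies in the ball $B_{k+1}$ of radius $3\kappa\|y_k\|$ about the origin in $\operatorname{span}\{\hat g_0,\dots,\hat g_{k+1}\}$.

These balls are compact and convex, do not depend on $x_0$, and have summable radii. Therefore
$$\Psi(x_0)=z_0-s\sum_{k\ge1}e_k$$
defines a continuous map from $H_\beta$ into the compact convex set $z_0-s\sum_{k\ge1}B_k$. By Schauder's theorem, $\Psi$ has a fixed point, which we take as $x_0$. Summing the steps gives $x_k=z_k-s\sum_{i\ge k}e_i$.

Since $\|e_k\|\lesssim2^{-j}V_j$ and $\sum_{l\ge j}V_l\lesssim V_j$, it follows that
$$\|x_k-z_k\|+\|p_k-z_k\|\lesssim V_j,\tag{6.6}$$
$$\|(p_{k+1}-p_k)-(z_{k+1}-z_k)\|=\|se_k-\lambda y_k\|\lesssim2^{-j}V_j.\tag{6.7}$$

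*Step 4: the sequence is a run.* We have $\|\nabla f(z_k)\|\le\|z_k\|\lesssim2^jV_j$. Using (6.5)–(6.7), the Lipschitz continuity of $\nabla f$, and convexity, we get
$$\begin{aligned}
f(p_{k+1})-f(p_k)&\le\langle\nabla f(p_k),p_{k+1}-p_k\rangle+O(V_j^2)\\
&=\langle\nabla f(z_k),z_{k+1}-z_k\rangle+O(V_j^2)\\
&\le f(z_{k+1})-f(z_k)+O(V_j^2).
\end{aligned}$$
Since $\hat F_k=f(p_k)+\frac\lambda2\|\hat g_k\|^2$, the last estimate in (6.5) gives constants $C',c'>0$ with
$$\hat F_{k+1}-\hat F_k+\sigma s\|\hat g_k\|^2\le(C'-c'A)V_j^2.$$
Choose $A\ge\max\{1,C'/c'\}$. By induction, $\hat F_k\le J_k$ and the first trial step satisfies (3.2) with $p=p_{k+1}$, whatever the value of $\rho$.

By Proposition 2.1(b), (6.3), (6.4) and (6.6),
$$\theta(p_k,x_k)-F(x_k)\le\tfrac\lambda2\|\nabla f(p_k)-\hat g_k\|^2\lesssim\xi^2A\,\varepsilon_{2^{j+1}}\le\xi^2A\,\varepsilon_k.$$
For small $\xi$, every $p_k$ is therefore an $\varepsilon_k$-proximal point of $x_k$. So the sequence is a run.

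*Step 5: the function values.* From now on, constants may depend on $A,j_0,\xi$. Since $\sqrt{2f}$ is $1$-Lipschitz, for all $x,p$ we have
$$2f(x)\le\big(\sqrt{2f(p)}+\|x-p\|\big)^2\le2(1+\lambda)\theta(p,x).$$
Hence $F\ge f/(1+\lambda)$. Moreover, $\sqrt{2f(x_k)}\ge h(k+2^{j_0})-O(V_j)$, and $V_j\lesssim2^{-j/2}h$ on block $j$. Thus, for large $k$,
$$F(x_k)\gtrsim1/\Pi_j\gtrsim1/\Theta_j.$$
In case (a), $\Theta_j$ is bounded. In case (b), for large $k$ we have $k\ge2^{j-1}$, and (4.3) gives
$$\Theta_j\le(j+1)^\beta T_{j+1}\le15(j+1)^\beta T_{j-2}\lesssim(\log k)^\beta S_k.$$
This proves both claims. $\square$

**Corollary 6.1. (Exact Accuracy Condition)** *Fix any parameters with $\rho<1$.*

*(a) We have $F(x_k)\to f^*$ for every run on every problem (P) in every Hilbert space if and only if (4.10) holds.*

*(b) Under $(\mathrm R_{\nu_0})$, the order $1/S_k$ in Theorem 4.2(a) is attained in $\ell^2$.*

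*(c) If $\varepsilon_k\asymp(\log k)^\gamma/k$ for large $k$, then $F(x_k)\to f^*$ for every run on every problem (P) in every $\mathbb R^n$ if and only if $\gamma\le1$.*

*Proof.* Combine Theorems 4.1 and 4.2 with Theorem 6.1. Take $\beta=0$ for (a) and (b), and take $0<\beta<\gamma-1$ for the case $\gamma>1$ of (c). $\square$

### The endpoint $\rho=1$

The proof of [13, Theorem 4.1] excludes only a positive lower bound on $\|\hat g_k\|$ valid for all large $k$. It thus establishes $\liminf\|\hat g_k\|=0$, which is also the conclusion of [14] for full averaging. The next example shows that the stronger conclusions claimed in [13] can fail.

**Theorem 6.2.** *Let $\rho=1$, $\lambda=1$, $s=4$, $c=2$ and $\sigma=1/2$. There are a convex function $f:\mathbb R^4\to\mathbb R$ that attains its minimum, tolerances in $(0,1)$ decreasing strictly to zero, and a run without null steps, with the following properties. Condition (1.1) holds and $g$ is bounded on $\bigcup_k[x_k,x_{k+1}]$, but $\{x_k\}$ has an accumulation point that is not optimal. In particular, $g(x_k)\not\to0$.*

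*Proof.* For a constant $K\ge1$ to be chosen last, let
$$f(u,v,z,w)=G(u,v)+\tfrac12z^2+Kw_+,\qquad G(u,v)=\max_{0\le r\le1}(2ru-r^2v).$$
The function $G$ is convex, nonnegative and Lipschitz, and $f(0)=f^*=0$. On $\{v>0,\ u<v\}$ we have $G=u_+^2/v$ and $\|\nabla G\|\le3u_+/v$.

*Step 1: the iterates.* Let $k_0$ be a large integer, and put
$$t_k=(k+k_0)^{-1/8},\qquad\phi_k=\Big(3-t_k^3\min_{j\ge0}|k+k_0-2^j|\Big)_+.$$
Then $|\phi_{k+1}-\phi_k|\le2t_k^3$ and $t_k-t_{k+1}=O(t_k^9)$. Define $x_k=(u_k,v_k,(-1)^ka_k,w_k)$ by
$$u_k=(1-\phi_k)_+\frac{\sqrt{1+t_k}}{t_k},\qquad v_k=1+\min\{1,(2-\phi_k)_+\}(t_k^{-2}-1),$$
$$a_k=t_k^{3/4}+\tfrac12(\phi_k-2)_+,\qquad w_0=4K-1,\qquad w_k=-1\quad(k\ge1).$$
The increments of $u_k$, $v_k$ and $a_k$ are $O(t_k^2)$, $O(t_k)$ and $O(t_k^3)$, respectively. Put $d_k=(x_{k+1}-x_k)/4$ and $n_k=(0,0,(-1)^ka_k/2,0)$. For $k\ge1$,
$$d_k=-n_k+O(t_k),\qquad\|d_k+d_{k+1}\|\le At_k,$$
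with an absolute constant $A>0$.

Let $B_k$ be the ball of radius $At_k$ about the origin in $\mathbb R^3\times\{0\}$. For any $e_k\in B_k$, set $\hat g_k=-d_k+e_k$ and $p_k=x_k-\hat g_k$.

Either $v_k=t_k^{-2}$ and $0\le u_k\le2/t_k$, or else $u_k=0$ and $v_k\ge1$. So for large $k_0$ we have $\nabla G=O(t_k)$ within distance $O(t_k)$ of $(u_k,v_k)$. It follows that $\nabla f(p_k)-\hat g_k=O(t_k)$. This includes $k=0$, where both vectors have last coordinate $K$. By Proposition 2.1(b), $p_k$ is an $\varepsilon_k$-proximal point of $x_k$ for $\varepsilon_k=A't_k^2$, with an absolute constant $A'$. Furthermore,
$$\hat F_0=\tfrac72K^2-K+O(1),\qquad\hat F_k=(1-\phi_k)_+^2(1+t_k)+\tfrac14a_k^2+O(t_k^2)\quad(k\ge1).\tag{6.8}$$
For large $k_0$ we have $\varepsilon_0<1$ and $\|s_k\|\ge a_k\ge t_k^{3/4}$. Hence (1.1) holds.

*Step 2: the directions.* Set $e_0=e_1=0$, and suppose that $e_k\in B_k$ has been chosen for some $k\ge1$. For $e\in B_{k+1}$, let $\Phi(e)$ be the right side of (3.1), computed with $\hat g_{k+1}=-d_{k+1}+e$ and the corresponding $\hat F_{k+1}$. Then
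$$y_k=2d_k+y',\qquad y'=e-e_k-(d_k+d_{k+1}),\qquad\|y'\|\le3At_k.$$
We have $\hat g_k+\hat g_{k+1}=O(t_k)$ and, by (6.8), $\hat F_k-\hat F_{k+1}=O(t_k^2)$. Thus $\gamma_k^*=O(t_k^{1/4})$, and
$$\|y_k^*\|=(2+O(t_k^{1/4}))\|d_k\|,\qquad\|\hat g_{k+1}\|=(1+O(t_k^{1/4}))\|d_k\|.$$
In the numerator of (3.1) we may replace $y_k^*$ by $y'$. For large $k_0$, this gives
$$\|\Phi(e)\|\le\frac{2\|\hat g_{k+1}\|\|d_k\|\|y'\|}{4\|d_k\|\|y_k^*\|}\le\Big(\frac34+O(t_k^{1/4})\Big)At_k\le At_{k+1}.$$
The last coordinate of $\Phi(e)$ is zero, so $\Phi$ maps $B_{k+1}$ continuously into itself. By Brouwer's theorem it has a fixed point, which we take as $e_{k+1}$. The vectors $d_k$ are then exactly the directions of Algorithm 1. Neither $k_0$ nor the data with index $k\ge1$ depend on $K$.

*Step 3: the line search.* We must check that
$$\hat F_{k+1}+2\|\hat g_k\|^2\le J_k=\frac1{k+1}\sum_{i=0}^k\hat F_i.\tag{6.9}$$
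For $k\ge1$ and large $k_0$, (6.8) bounds the left side by
$$(1-\phi_k)_+^2(1+t_k)+a_k^2\le1+t_k+t_k^{3/2}.$$
The last inequality follows by treating $\phi_k\le2$ and $\phi_k>2$ separately.

All $\hat F_i$ are nonnegative, and for large $k_0$ we have $\hat F_i\ge1+t_i$ whenever $i\ge1$ and $\phi_i=0$. Now fix $k_0$. The number of indices $i\le k$ with $\phi_i>0$ is $O(k^{3/8}\log k)=o(kt_k)$, while $\sum_{i\le k}t_i\sim\frac87kt_k$. Therefore
$$J_k\ge1+\big(\tfrac87-o(1)\big)t_k\qquad(k\to\infty),$$
uniformly in $K$. So (6.9) holds for all $k\ge k_1$, with $k_1$ independent of $K$.

For $1\le k<k_1$, it holds once $K$ is large, because $J_k\ge\hat F_0/k_1$. For $k=0$, its left side is $2K^2+O(1)$, so it also holds for large $K$ by (6.8). Thus the sequence is a run with $\alpha_k=4$.

*Step 4: the accumulation point.* The function $F$ is the sum of $z^2/4$ and a Lipschitz function of $(u,v,w)$. Since $a_k$ is bounded, $g$ is bounded on $\bigcup_k[x_k,x_{k+1}]$.

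Along $k=2^j-k_0$ we have $\phi_k=3$, and hence
$$x_k\to\big(0,1,\tfrac12(-1)^{k_0},-1\big).$$
At this point $f=1/8>f^*$, so $g$ does not vanish there. By continuity, $g(x_k)\not\to0$. $\square$

## 7. Conclusion

For $\rho<1$ and nonincreasing tolerances, all runs of the modified PRP algorithm are minimizing sequences for $F$, on all convex programs in Hilbert space, exactly when $\sum1/(k^2\varepsilon_k)$ diverges. This condition can be checked before the computation starts. When a minimizer exists and $(\mathrm R_{\nu_0})$ holds, the partial sums of the same series give the exact worst-case rate. For $\rho=1$, the theorem of [13] fails in general, but its conclusions hold for bounded runs whenever $\varepsilon_k\to0$.

We have not determined the exact condition in a fixed dimension $n$, where the upper and lower bounds differ by a power of $\log k$. We also do not know the exact condition for $\rho=1$, or whether the dimension-free bound of Theorem 4.2(a) holds under $(\mathrm R_\nu)$ for every $\nu<1$.
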